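# ROOT-$n$ INFERENCE FOR SMOOTH FUNCTIONALS IN LINEAR REGRESSION WITH GENERAL SPARSITY AND DECAY STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-step estimators of smooth functionals are usually justified by assuming that the regression parameter and a debiasing direction can both be estimated faster than $n^{-1/4}$. For linear regression with Gaussian errors, we determine, up to logarithmic factors, what is needed instead. The nuisance coefficients may range over any known subset of the unit ball that is closed under shrinking coordinates and changing their signs. To each such class we attach a combinatorial width $w_n$. Consider Gaussian designs with an unknown covariance matrix whose sparse eigenvalues of order about $n/\log p$ are bounded above and below. Every linear functional has a confidence interval of root-$n$ length if $w_n\sqrt{\log p}\to0$, and even one coefficient cannot be estimated at that rate if $w_n\sqrt{\log p}/\log^3(np)\to\infty$. For classes defined by an arbitrary family of supports, the same threshold holds, up to logarithms, when the whole spectrum is bounded. For functionals with $m$ bounded derivatives, the only further requirement is an estimation rate of $o(n^{-1/(2m)})$, and this exponent is optimal. The estimators involve a combinatorial search.

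**Key words and phrases:** Balancing weights, confidence intervals, high-dimensional regression, minimax lower bound, one-step estimator, structured sparsity.

## 1. Introduction

A regression with more covariates than observations requires a structural assumption. The coefficients may be sparse, grouped, hierarchical or decaying, or they may describe a few smooth additive components. For estimating the whole coefficient vector, these cases share one theory, in which the rate is governed by local entropy (Le Cam (1973); Birgé (1983)). Huang, Zhang and Metaxas (2011) give estimation bounds for arbitrary families of supports. Much less is known about which structures permit root-$n$ inference.

Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) construct root-$n$ intervals for $s$-sparse vectors when $s\log p=o(\sqrt n)$. Ren et al. (2015) and Cai and Guo (2017) show that this order is optimal when the design covariance is unknown and $p$ is large relative to $s^2$. Bradic et al. (2019) treat approximate sparsity. Sufficient conditions are available for groups (Mitra and Zhang (2016)), additive models (Gregory, Mammen and Wahl (2021)) and convex constraints (Yi and Neykov (2021)). Hirshberg and Wager (2021) and Gu et al. (2026) use balancing weights to relax the assumptions on the debiasing direction, with remainders governed by the difficulty of estimating the regression function. For a convex class and a fixed design, a modulus of continuity determines the risk for a linear functional (Donoho (1994)). For a union of $N$ convex classes, the general bounds of Cai and Low (2004) can differ by a factor $\sqrt{\log N}$, which is a power of $n$ in the present problems. Nemirovski (2000) and Koltchinskii and Li (2023) show that extra smoothness of a nonlinear functional compensates for a slow estimation rate. They start from root-$n$ estimators of all linear functionals, whose existence is in question here.

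Wang et al. (2024) propose a single theory for general high-dimensional models and smooth functionals. Their one-step regularized estimator (OSRE) is asymptotically normal if, in addition to regularity conditions, the parameter and the direction obtained by inverting the Hessian are both estimated at rate $o_p(n^{-1/4})$. They close by asking for a method that avoids estimating this direction, and for a theory that allows decaying coefficients. This raises a more basic question: for which structures is root-$n$ inference on smooth functionals possible at all?

We answer this question for the linear model with Gaussian errors, up to powers of $\log(np)$. The class of nuisance coefficients is assumed only to be bounded and solid, and the design is Gaussian with bounded sparse eigenvalues. The answer is a width $w_n$. Finding one of $e^L$ candidate sets of $d$ variables contributes $\sqrt{dL}$ to $\sqrt n\,w_n$, whereas it contributes $d+L$ to $n$ times the squared estimation error. This difference allows inference well beyond the $n^{-1/4}$ barrier. We construct an estimator whose remainder is controlled by $w_n$, without estimating an inverse Hessian. The main result is the converse: in every solid class, a large width forces a lower bound for a single coefficient. Thus, away from the boundary and for $\log p=n^{o(1)}$, either all sufficiently smooth functionals admit root-$n$ inference, or even one coefficient does not.

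Several ingredients have earlier sources. The initial weights are those of Javanmard and Montanari (2014), the selection rule is of the type in Goldenshluger and Lepski (2011), and the layers follow generic chaining (Talagrand (2005)). The cost $\sqrt{dL}$ is familiar from signal detection; see Kotekal and Gao (2023). The treatment of nonlinear functionals uses Taylor expansions with independent subsamples, as in Koltchinskii and Li (2023), and double cross-fitting (Newey and Robins (2018)). The converse combines second-moment bounds (Addario-Berry et al. (2010); Ingster, Tsybakov and Verzelen (2010)) with the duality between fractional covers and spread measures (Talagrand (2010); Frankston et al. (2021)). Mossel et al. (2022) connect spread measures with planted inference problems.

## 2. Method

### 2.1. General setup

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
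where $X$ is an $n\times p$ matrix independent of $\varepsilon$, $p\ge2$, and $\sigma^2\in[1/2,1]$ is unknown. The design is treated as fixed until Section 2.4. Write $\|\cdot\|$ for the Euclidean norm, $\|u\|_n=\|u\|/\sqrt n$, and $\ell=\log(8np)$. The vector $b_A$ agrees with $b$ on $A$ and is zero elsewhere. We use the following conditions.

**A.1** The parameter lies in $\Theta=[-1,1]\times\Theta'$, where $\Theta'$ is a known nonempty subset of the unit ball of $\mathbb R^{p-1}$. The set $\Theta'$ is *solid*: if $b\in\Theta'$ and $|b'_j|\le|b_j|$ for all $j$, then $b'\in\Theta'$.

**A.2** For an integer $1\le k\le n/\log(ep)$ and a constant $\kappa\geq1$, we have $\kappa^{-1}\|b\|^2\le\|Xb\|_n^2\le\kappa\|b\|^2$ whenever $b$ has at most $2k$ nonzero entries.

**A.3** For an integer $m\ge2$, the functional $F$ is $m$ times continuously differentiable on the ball of radius two. Its derivatives of orders $1,\dots,m$ have operator norms at most one.

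Condition A.2 is the sparse Riesz condition of Zhang and Huang (2008). We call $\Theta'$ a *support class* if it consists of all vectors in the unit ball whose support is contained in a member of some family $\mathcal S$. Constants $c,C$ depend only on $\kappa$ and $m$.

A *scheme* is a sequence $\mathcal A_1,\dots,\mathcal A_T$, $T\geq1$, of nonempty families of subsets of $\{1,\dots,p\}$, called layers. Put
$$d_t=\max\Big(1,\max_{A\in\mathcal A_t}|A|\Big),\quad L_t=1+\sum_{i\le t}\log|\mathcal A_i|,\quad g=\sum_t\sqrt{d_tL_t},\quad d=\Big(\sum_t\sqrt{d_t}\Big)^2.$$
A *model* is a sequence $\mathbf A=(A_1,\dots,A_T)$ with $A_t\in\mathcal A_t$, and $A$ denotes the union of its sets. The *width* of $\Theta$ is
$$w_n=\min_{\text{schemes}}\Big\{\frac g{\sqrt n}+\sup_{\beta\in\Theta}\min_{\mathbf A}\|\beta_{A^c}\|_1\Big\}.\tag{2.1}$$
The minimum is attained because $g\ge T$. An optimal scheme satisfies
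$$1\le g\le\sqrt n\,w_n,\qquad |A|\le d\le nw_n^2,\qquad L_T\le nw_n^2.\tag{2.2}$$

Let $M(\rho)$ be the largest number of points of $\Theta$ whose pairwise distances lie in $[\rho,4\rho]$. The usual local-entropy estimation rate is
$$r_n=\sup\{\rho>0:\log M(\rho)\ge n\rho^2\}.$$
Lemma 2 in the Supplementary Material shows that $r_n\le4w_n$.

**Remark 1.** The width has a simple statistical meaning. In the model $y\sim N(\beta,I_p/n)$, the minimax mean absolute error for the single number $\sum_j\beta_j$ lies between $cw_n/\ell^3$ and $Cw_n$; see Section S5. Standard debiasing arguments require consistent estimation of $\beta$ in the $\ell_1$-norm. Our results replace this, up to logarithms, by consistent estimation of the sum of the coefficients under an orthogonal design.

### 2.2. The layered one-step estimator

For $a\in\mathbb R^p$ and $|B|\le k$, let $U(a,B)$ be the vector $u\in\mathbb R^n$ of smallest norm such that
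$$(a-X^Tu/n)_B=0,\qquad\|a-X^Tu/n\|_\infty\le(1+\kappa)k^{-1/2}\|a\|.\tag{2.3}$$
Under Condition A.2 it exists, and $\|U(a,B)\|_n\le\sqrt\kappa\|a\|$ (Lemma 1).

Consider first a linear functional $a^T\beta$, and fix a scheme with $2d\le k$. Let $u_0=U(a,\emptyset)$. For the layerwise union $\mathbf B=\mathbf A\cup\mathbf A'$ of two models, remove the imbalance one layer at a time:
$$u_t=u_{t-1}+U\big\{(a-X^Tu_{t-1}/n)_{B_t},\,B_1\cup\dots\cup B_t\big\},\qquad\widehat\theta(\mathbf B)=u_T^TY/n.$$
Then choose the model whose estimate changes least when another model is added:
$$\widehat{\mathbf A}\in\arg\min_{\mathbf A}\max_{\mathbf A'}\big|\widehat\theta(\mathbf A\cup\mathbf A')-\widehat\theta(\mathbf A)\big|,\qquad\widetilde\theta(a)=\widehat\theta(\widehat{\mathbf A}).\tag{2.4}$$
The selected weights balance $\widehat A$ exactly. Hence $\widetilde\theta(a)$ has the one-step form $a^Tb+u_T^T(Y-Xb)/n$ for every $b$ supported on $\widehat A$.

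For a nonlinear $F$, we use an optimal scheme and $m+2$ independent blocks of data. Here and in Theorem 2, $n$ denotes the size of one block.

1. On the first block, compute the least-squares estimator $\widehat\beta$ over a maximal $2r_n$-separated subset of $\Theta$.

2. Add a layer consisting of all sets with at most $d_{T+1}=\lfloor w_n\sqrt{n/\log(ep)}\rfloor$ elements. For each model of the enlarged scheme, let $S_0=\emptyset$. Obtain $S_t$ from $S_{t-1}\cup A_t$ by adding the smallest unused indices until $|S_t|=\min(p,d_1+\dots+d_t)$. Let $\widehat S$ be the set $S_{T+1}$ with the smallest residual sum of squares on the second block.

3. On the next $m-1$ blocks, compute least-squares estimators $b_1,\dots,b_{m-1}$ supported on $\widehat S$. Put $\delta_i=b_i-\widehat\beta$ and $D_j=\nabla^jF(\widehat\beta)$, and define the affine function
$$G(b)=F(\widehat\beta)+\sum_{j=1}^{m-1}\frac1{j!}\Big\{D_j[\delta_1,\dots,\delta_j]+\sum_{i=1}^jD_j[\delta_1,\dots,\delta_{i-1},b-b_i,\delta_{i+1},\dots,\delta_j]\Big\}.$$

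4. Write $G(b)=G(0)+\widehat a^Tb$. Apply (2.4) to the last block, and set $\widetilde\theta_F=G(0)+\widetilde\theta(\widehat a)$.

### 2.3. General properties of the estimator

**Theorem 1.** *Suppose Condition* A.2 *holds and the scheme satisfies $2d\le k$. For all $a,\beta\in\mathbb R^p$,*
$$E\Big|\widetilde\theta(a)-a^T\beta-\frac{u_0^T\varepsilon}n\Big|\le\frac{C\|a\|}{\sqrt k}\Big(\frac g{\sqrt n}+\min_{\mathbf A}\|\beta_{A^c}\|_1\Big).$$

**Theorem 2.** *Suppose Conditions* A.1 *and* A.3 *hold, every block satisfies Condition* A.2*, and $3nw_n^2\le k$. Then*
$$\sup_{\beta\in\Theta}E\Big|\widetilde\theta_F-F(\beta)-\frac{u_0^T\varepsilon}n\Big|\le C\Big(\frac{w_n}{\sqrt k}+r_n^m\Big),$$
*where $\varepsilon$ and $u_0=U(\widehat a,\emptyset)$ belong to the last block. The vector $u_0$ is independent of $\varepsilon$, and $E\|u_0\|_n\le C$.*

The proofs are given in Sections S2 and S3.

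**Remark 2.** Given $u_0$, the leading term is exactly $N(0,\sigma^2\|u_0\|_n^2/n)$. Suppose the remainder is $o_p(n^{-1/2})$. For a normal quantile $z$ and any fixed $c_1>0$, the interval with center $\widetilde\theta$ and half-length
$$z\,\widehat\sigma\max(\|u_0\|_n,c_1)/\sqrt n$$
then has at least its nominal coverage asymptotically. Here $\widehat\sigma$ is one or any consistent estimator of $\sigma$. The floor $c_1$ covers degenerate cases, such as a squared norm at $\beta=0$.

### 2.4. Lower bounds

The next result converts a large width into a hidden signal. Let $V=\{\sqrt n\,b:b\in\Theta',\ b\ge0\}$. For a random vector $v$, let $v'$ denote an independent copy.

**Theorem 3.** *Suppose Condition* A.1 *holds.*

(a) *There is an absolute constant $C_0$ such that, whenever $1\le h\le\sqrt n\,w_n/(C_0\ell^3)$, some finitely supported random vector $v\in V$ satisfies*
$$h/2\le\|v\|_1\le h,\qquad E\exp\langle v,v'\rangle\le4/3.$$

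(b) *Every random vector $v\in V$ with $E\exp\langle v,v'\rangle\le6$ satisfies $E\|v\|_1\le\sqrt{2n}\,w_n$.*

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Let $\mathcal P_k$ contain the distributions for which $\beta\in\Theta$ and every principal submatrix of $\Sigma$ of order at most $2k$ has its eigenvalues in $[1/3,3]$. In the smaller class $\mathcal P_\infty$, all eigenvalues of $\Sigma$ lie in $[1/3,3]$. We call $x$ a *lower bound* for $F$ over a class if every estimator $\widehat\theta$ has $P\{|\widehat\theta-F(\beta)|\ge x\}\ge1/4$ for some member of that class.

**Theorem 4.** *Suppose Condition* A.1 *holds and $k\ge1$.*

(a) *The quantity $c\min\{1,\ n^{-1/2}+w_n/(\ell^3\sqrt k)\}$ is a lower bound for $\beta_1$ over $\mathcal P_k$.*

(b) *For a support class, $c\min\{1,\ n^{-1/2}+w_n/(\ell^3\sqrt n)\}$ is a lower bound for $\beta_1$ over $\mathcal P_\infty$.*

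(c) *For some $F$ satisfying Condition* A.3*, $cr_n^m$ is a lower bound over $\mathcal P_\infty$.*

**Corollary 1.** *Let $p$ and $\Theta$ depend on $n$, subject to Condition* A.1*. Fix $m\ge2$, and suppose $k=\lfloor c_0n/\log(ep)\rfloor\ge1$, where $c_0=c_0(m)>0$ is sufficiently small.*

(a) *If $w_n\sqrt{\log(ep)}\to0$, every $a^T\beta$ with $\|a\|\le1$ has a confidence interval of length $O_p(n^{-1/2})$ that is asymptotically valid uniformly over $\mathcal P_k$. If also $r_n=o(n^{-1/(2m)})$, the same holds for every $F$ satisfying Condition* A.3.

(b) *If $\beta_1$ can be estimated with error $O_p(n^{-1/2})$ uniformly over $\mathcal P_k$, then $w_n\sqrt{\log(ep)}=O(\ell^3)$. For a support class, uniformity over $\mathcal P_\infty$ already implies $w_n=O(\ell^3)$.*

(c) *If every sequence of functionals satisfying Condition* A.3 *can be estimated with error $O_p(n^{-1/2})$ uniformly over $\mathcal P_\infty$, then $r_n=O(n^{-1/(2m)})$.*

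The proofs are given in Sections S4 and S5.

**Remark 3.** Suppose $\log p=n^{o(1)}$ and $w_n=n^{\omega+o(1)}$. If $\omega>0$, then $\beta_1$ is not root-$n$ estimable over $\mathcal P_k$. If $\omega<0$, every functional satisfying Condition A.3 with $m>1/(2|\omega|)$ admits root-$n$ inference, because $r_n\le4w_n$. Part (c) explains the exponent $1/4$ in Wang et al. (2024): in every solid class, it is needed to handle all functionals with only two derivatives.

## 3. Examples

In this section, constants may also depend on the fixed numbers $q$ and $\alpha$. The proofs are given in Section S6.

### 3.1. Example 1: Linear models with structured supports

If the members of $\mathcal S$ have at most $D\geq1$ elements, the two layers $\{\{1\}\}$ and $\mathcal S$ give
$$\sqrt n\,w_n\le1+\sqrt{D(1+\log|\mathcal S|)}.\tag{3.1}$$
For ordinary sparsity, Corollary 1 thus recovers the condition $s\log p=o(\sqrt n)$.

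For a hierarchical pattern, index the nuisance coefficients by the nonempty subsets of $\{1,\dots,P\}$ with at most $q$ elements. Allow a coefficient to be nonzero only if its index is contained in one unknown set of size $s$. This is the pattern formed by all interactions of order at most $q$ among $s$ active variables.

**Theorem 5.** *For this support class, if $q\le s\le\min(n,\sqrt P)$, then*
$$cs^{(q+1)/2}\le\sqrt n\,w_n\le Cs^{(q+1)/2}\sqrt{\log(ep)},\qquad c\min\Big(1,\frac{s^q}n\Big)\le r_n^2\le C\,\frac{s^q+s\log(ep)}n.$$

When $\log p=n^{o(1)}$, the threshold for root-$n$ inference on $\beta_1$ over $\mathcal P_\infty$ is therefore $s=n^{1/(q+1)+o(1)}$. The condition $r_n=o(n^{-1/4})$ stops at $s=n^{1/(2q)}$. For $q=2$, the condition $s^{3/2}\log p=o(\sqrt n)$ suffices for every functional with three bounded derivatives. This includes $\|\beta\|^2$, the first example of Wang et al. (2024).

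### 3.2. Example 2: High-dimensional additive models

Index the nuisance coefficients as $b_{ji}$, with $j\le P$ and $i\le J$, where $J\ge n$. Let $\Theta'$ consist of the arrays with $\|b\|\le1$, at most $s$ nonzero rows, and $\sum_ii^{2\alpha}b_{ji}^2\le1$ in each row, where $\alpha>1/2$.

**Theorem 6.** *If $1\le s\le\min(n,\sqrt P)$ and $\log(ep)\le n$, then*
$$cs\,n^{-(2\alpha-1)/(4\alpha)}\le w_n\le Cs\{n/\log(ep)\}^{-(2\alpha-1)/(4\alpha)}.$$

To obtain an additive model, let $\beta_1$ be the intercept and $f_j=\sum_ib_{ji}\phi_i$, where the $\phi_i$ are the nonconstant trigonometric basis functions. For uniform covariates on $[0,1]^P$, Condition A.2 holds with $k\asymp n/\log^4(ep)$ with probability tending to one (Foucart and Rauhut (2013, Theorem 12.31)). The same is true for an unknown joint density bounded above and away from zero. Indeed, with probability tending to one, such a sample contains, and can be embedded in, uniform samples of size proportional to $n$.

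Suppose $\log p=n^{o(1)}$. Theorem 2, with $m$ large, gives root-$n$ intervals for $\int f_1^2$ whenever $s\le n^{(2\alpha-1)/(4\alpha)-\eta}$ for a fixed $\eta>0$. The minimax squared estimation error is at least of order $\min(1,sn^{-2\alpha/(2\alpha+1)})$ (Raskutti, Wainwright and Yu (2012)). The rate condition of the OSRE therefore requires $s=o(n^{(2\alpha-1)/(4\alpha+2)})$. For $\alpha=1$, the two exponents are $1/4$ and $1/6$. Theorem 4(a) shows that the larger exponent is optimal for $\beta_1$ over $\mathcal P_k$. It makes no claim about this particular additive design.

## 4. Conclusion

For bounded solid classes and Gaussian designs with bounded sparse eigenvalues, the width $w_n$ decides whether root-$n$ inference is possible, up to logarithmic factors. The estimation rate $r_n$ then decides how many derivatives a functional must have.

Several questions remain. The gap $\ell^3$ matters at the boundary, and also when $\log p$ is a power of $n$. For solid classes that are not support classes, our lower bound uses a covariance matrix whose full spectrum need not be bounded, so the threshold over $\mathcal P_\infty$ may be more favorable. We do not provide polynomial-time algorithms, and sample splitting costs a constant factor in the variance for nonlinear functionals. Objective functions other than least squares are not covered.

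## Supplementary Material

### S1. Two lemmas

**Lemma 1.** *Under Condition* A.2*, for $|B|\le k$ and all $b$,*
$$\|b\|\le\sqrt\kappa\|Xb\|_n+\frac{1+\kappa}{\sqrt k}\|b_{B^c}\|_1,\qquad\|Xb\|_n\le\sqrt\kappa\Big(\|b\|+\frac{\|b_{B^c}\|_1}{\sqrt k}\Big).\tag{S.1}$$
*Moreover,* (2.3) *has a solution with $\|u\|_n\le\sqrt\kappa\|a\|$.*

*Proof.* As in Candès, Romberg and Tao (2006), split $B^c$ into blocks $J_1,J_2,\dots$ of size $k$, the last possibly smaller, in decreasing order of $|b_j|$. Then $\sum_{i\ge2}\|b_{J_i}\|\le k^{-1/2}\|b_{B^c}\|_1$. Applying Condition A.2 to $b_{B\cup J_1}$ and to the other blocks gives (S.1).

Consider the vectors $X^Tu/n+e$ with $\|u\|_n\le\sqrt\kappa\|a\|$, $e_B=0$ and $\|e\|_\infty\le(1+\kappa)k^{-1/2}\|a\|$. They form a compact convex set. By (S.1), its support function at $b$ is at least $\|a\|\|b\|\ge a^Tb$, so it contains $a$. ∎

**Lemma 2.** *Under Condition* A.1*, $M$ is nonincreasing and $(2\sqrt n)^{-1}\le r_n\le\min(3,4w_n)$. Dividing $n$ by a factor at most $K$ increases $w_n$ and $r_n$ by at most a factor $\sqrt K$. Under the conditions of Theorem* 2*, $E\|\widehat\beta-\beta\|^m\le Cr_n^m$.*

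*Proof.* Shrinking a configuration toward zero shows that $M$ is nonincreasing. The statement about dividing $n$ follows from this and the definitions. The first coordinate gives $r_n\ge(2\sqrt n)^{-1}$, and the diameter of $\Theta$ gives $r_n\le3$.

Let $\rho\ge4w_n$, and consider a configuration counted by $M(\rho)$. Assign to each point a model that leaves out $\ell_1$-mass at most $w_n$. After projection onto $A$, the points assigned to one model have pairwise distances in $[\rho/2,4\rho]$. By a volume comparison, there are at most $17^d$ of them. By (2.2), $\log M(\rho)\le L_T+d\log17<n\rho^2$. Thus $r_n\le4w_n$.

Now put $r=2r_n$, so that $\log M(r)<nr^2$ and $nr^2\ge1$. Let $b^*$ be a point of the net within $r$ of $\beta$. A subset of $\Theta$ of diameter at most $4\rho$ is covered by $M(\rho)$ sets of diameter at most $2\rho$. By iteration, at most $M(r)^i$ net points lie within $2^ir$ of $b^*$.

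Apply (S.1) to differences of points of $\Theta$, with $B$ the union of their two models. Since $w_n/\sqrt k\le r$, we obtain $\|X(b^*-\beta)\|_n\le Cr$. We also obtain $x:=\|X(b-b^*)\|_n\ge c2^ir$ when $\|b-b^*\|>2^{i-1}r$ and $i\geq i_0$, for a large constant $i_0$. Such a point $b$ fits at least as well as $b^*$ only if $2\varepsilon^TX(b-b^*)/n\ge x^2/2$. This event has probability at most $e^{-nx^2/32}$. Therefore, for $i\ge i_0$,
$$P(2^{i-1}r<\|\widehat\beta-b^*\|\le2^ir)\le\exp\{(i-c4^i)nr^2\}.$$
Summing over $i$ proves the moment bound. ∎

### S2. Proof of Theorem 1

Put $\lambda=(1+\kappa)k^{-1/2}\|a\|$ and $e_t=a-X^Tu_t/n$. We have $|B_t|\le2d_t$ and $|\bigcup_tB_t|\le2d\le k$, so all weights are defined. Write
$$e_t=(e_{t-1})_{B_t^c}+\big\{(e_{t-1})_{B_t}-X^T(u_t-u_{t-1})/n\big\}.$$
By (2.3) and induction, $e_t$ vanishes on $B_1\cup\dots\cup B_t$, and
$$\|e_t\|_\infty\le\big\{1+(1+\kappa)\sqrt{2d_t/k}\big\}\|e_{t-1}\|_\infty.$$
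Since $\sum_t\sqrt{2d_t/k}\le1$, it follows that $\|e_t\|_\infty\le C\lambda$. Lemma 1 then gives $\|u_t-u_{t-1}\|_n\le C\lambda\sqrt{d_t}$.

The increment $u_t-u_{t-1}$ depends only on $B_1,\dots,B_t$, so it takes at most $e^{2L_t}$ values. The Gaussian maximal inequality gives
$$EZ\le\frac{C\lambda g}{\sqrt n},\qquad\text{where }Z=\sum_t\max_{\mathbf B}\frac{|(u_t-u_{t-1})^T\varepsilon|}n.$$

Let $\mathbf A^*$ minimize $\|\beta_{A^c}\|_1$. Put $\theta^\circ=a^T\beta+u_0^T\varepsilon/n$ and $R=Z+C\lambda\|\beta_{(A^*)^c}\|_1$. The identity
$$\widehat\theta(\mathbf B)-\theta^\circ=-e_T^T\beta+(u_T-u_0)^T\varepsilon/n$$
shows that $|\widehat\theta(\mathbf A^*\cup\mathbf A')-\theta^\circ|\le R$ for every $\mathbf A'$, including $\mathbf A'=\mathbf A^*$. The criterion in (2.4) is thus at most $2R$ at $\mathbf A^*$, and hence also at $\widehat{\mathbf A}$. Consequently,
$$|\widetilde\theta(a)-\theta^\circ|\le|\widehat\theta(\widehat{\mathbf A})-\widehat\theta(\widehat{\mathbf A}\cup\mathbf A^*)|+|\widehat\theta(\widehat{\mathbf A}\cup\mathbf A^*)-\theta^\circ|\le3R.$$
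Taking expectations completes the proof. ∎

### S3. Proof of Theorem 2

Put $\tau=w_n/\sqrt k\le1$, and choose $\mathbf A^*$ with $\|\beta_{(A^*)^c}\|_1\le w_n$. By (2.2), every candidate set has $|S_{T+1}|\le2nw_n^2$ and $|S_{T+1}\cup A^*|\le k$.

*Step 1: the screening error.* We show that
$$E\|\beta_{\widehat S^c}\|^2\le C\tau.\tag{S.2}$$
We have $\log|\mathcal A_t|\le\min\{L_t,d_t\log(ep)\}\le\sqrt{d_tL_t\log(ep)}$. Hence the enlarged scheme has at most $e^L$ models, where
$$L=L_T+d_{T+1}\log(ep)\le3w_n\sqrt{n\log(ep)}\le3n\tau.$$
Also, $g\le n\tau$.

Let $\Pi_t$ project onto the span of the columns in $S_t$, and put $\Pi=\Pi_{T+1}$. By Condition A.2, the projection $\Pi_t-\Pi_{t-1}$ has the same rank for all models, and this rank is at most $d_t$. Recall that the expected maximal deviation of at most $e^x$ chi-square variables with $\nu$ degrees of freedom from their mean is at most $C(\sqrt{\nu x}+x)$, for $x\ge1$. Apply this separately to each layer $t\le T$ with $L_t\le d_t$. Apply it once more to the sum of the remaining increments, which is a projection of rank at most $g+d_{T+1}$. This gives
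$$ED\le C(g+L)\le Cn\tau,\qquad\text{where }D=\max_\Pi\big|\|\Pi\varepsilon\|^2-\sigma^2\operatorname{rank}\Pi\big|.$$

Let $\mu=X\beta$ and $Z=\max_\Pi|\varepsilon^T(I-\Pi)\mu|/\|(I-\Pi)\mu\|$, with $0/0=0$. Then $EZ^2\le CL$. Extend $\mathbf A^*$ by the $d_{T+1}$ largest remaining coefficients in absolute value, and call the resulting set and projection $S^*$ and $\Pi^*$. Then
$$\|\beta_{(S^*)^c}\|^2\le w_n^2/(d_{T+1}+1)\le\tau.$$
By (S.1), $x_*=\|(I-\Pi^*)\mu\|$ satisfies $x_*^2\le Cn\tau$.

Let $x=\|(I-\widehat\Pi)\mu\|$ for the selected projection. Comparing residual sums of squares, and using the equality of the ranks, gives
$$x^2\le x_*^2+2Z(x+x_*)+2D.$$
Thus $Ex^2\le Cn\tau$. Finally, $(I-\widehat\Pi)\mu=Xb$ for a vector $b$ that agrees with $\beta$ outside $\widehat S$. Applying (S.1) with $B=\widehat S\cup A^*$ proves (S.2).

*Step 2: the affine approximation.* Condition on the first two blocks. Put $\Delta=\beta-\widehat\beta$, $\zeta_i=b_i-\beta$, and $\rho=\|\beta_{\widehat S^c}\|+\tau\le C$. The $\zeta_i$ are independent. On each block, Condition A.2 and (S.1) with $B=A^*$ give
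$$\|E\zeta_i\|\le\|\beta_{\widehat S^c}\|+\sqrt\kappa\|X\beta_{\widehat S^c}\|_n\le C\rho.$$
The covariance of $\zeta_i$ has rank at most $2nw_n^2$ and operator norm at most $\kappa/n$. Hence $Q_i=E\zeta_i\zeta_i^T$ satisfies
$$\operatorname{tr}Q_i\le C,\qquad\|Q_i\|_F\le C(\rho^2+w_n/\sqrt n)\le C(\rho^2+\tau),$$
where $\|\cdot\|_F$ is the Frobenius norm.

Substitute $\delta_i=\Delta+\zeta_i$ into $G(\beta)$. By multilinearity, its $j$th bracket equals
$$\sum_{J\subset\{1,\dots,j\}}(1-|J|)\,D_j[(\zeta_i)_{i\in J},\Delta,\dots,\Delta].$$
The terms with $J=\emptyset$, together with $F(\widehat\beta)$, form the Taylor polynomial. It is within $\|\Delta\|^m$ of $F(\beta)$. The terms with $|J|=1$ vanish.

Every other term has the form $\zeta_i^TH\zeta_{i'}$ with $i\ne i'$, where $H$ is independent of these two vectors and $E\|H\|_{\rm op}^2\le C$. Its second moment is
$$E\operatorname{tr}(HQ_{i'}H^TQ_i)\le C\|Q_i\|_F\|Q_{i'}\|_F\le C(\rho^2+\tau)^2.$$
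Take square roots and remove the conditioning. By (S.2) and Lemma 2,
$$E|G(\beta)-F(\beta)|\le C(\tau+r_n^m).$$

*Step 3: the last block.* Conditional independence and $\operatorname{tr}Q_i\le C$ give $E\|\widehat a\|\le C$. Apply Theorem 1 and Lemma 1 conditionally on $\widehat a$, and add the bound from Step 2. ∎

### S4. Proof of Theorem 3

Put $N=8np$, $I=\lceil\log_2(8N)\rceil\le N$, and $\delta=1/(16\sqrt I)$. Every $v\in V$ has $\|v\|_1\le N$. Let $V_h$ consist of the vectors in $V$ with $h/2\le\|v\|_1\le h$ whose entries are multiples of $1/(2p)$. Then $|V_h|\le N^{2p}\le e^{N^2/4}$.

Write $v(A)=\sum_{i\in A}v_i$. For a nonempty set $A$ and an integer $j\ge1$, call $(A,j)$ *heavy* for $v$ if $v(A)\ge\delta\sqrt{|A|j}$. Call a distribution $\pi$ on $V_h$ *spread* if
$$\pi\{v:(A,j)\text{ is heavy for }v\}\le N^{-5j}\qquad\text{for all }(A,j).$$
Step 1 shows that a spread distribution satisfies (a). Steps 2–4 show that $\sqrt n\,w_n\le C\ell^3h$ if there is none. Taking $C_0>C$ then proves (a).

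*Step 1: spread distributions have small overlap.* Let $u\ge0$ be a unit vector, and put $A_i=\{x:2^{-i}<u_x\le2^{1-i}\}$ for $1\le i\le I$. The other coordinates contribute at most $2^{-I}N\le1/8$ to $\langle u,v\rangle$. If no $(A_i,j)$ is heavy for $v$, the Cauchy–Schwarz inequality and $\sum_i4^{-i}|A_i|\le1$ give
$$\langle u,v\rangle\le\frac18+2\delta\sqrt j\sum_i2^{-i}\sqrt{|A_i|}\le\frac18+2\delta\sqrt{jI}\le\frac{\sqrt j}4.$$
Therefore,
$$\pi\{\langle u,v\rangle>\sqrt j/4\}\le N^{1-5j}.\tag{S.3}$$

For a sequence $\mathbf x$ of $j-1$ indices, let $v_{\mathbf x}$ be the product of the corresponding entries. Put $s_j=E\langle v,v'\rangle^j$. Then
$$s_{j-1}=\sum_{\mathbf x}(Ev_{\mathbf x})^2,\qquad s_j=\sum_{\mathbf x}\|E(v_{\mathbf x}v)\|^2.$$
Choose a unit vector $u^{\mathbf x}\ge0$ such that $\|E(v_{\mathbf x}v)\|=E(v_{\mathbf x}\langle u^{\mathbf x},v\rangle)$. Because $v_{\mathbf x}\ge0$,
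$$\|E(v_{\mathbf x}v)\|\le\frac{\sqrt j}4Ev_{\mathbf x}+e_{\mathbf x},\qquad e_{\mathbf x}=E\big[v_{\mathbf x}\langle u^{\mathbf x},v\rangle1\{\langle u^{\mathbf x},v\rangle>\sqrt j/4\}\big].$$
By (S.3), $e_{\mathbf x}\le N^{1-4j}$. Also, $\sum_{\mathbf x}e_{\mathbf x}\le N\,E\|v\|_1^{j-1}\le N^j$. Hence $\sum_{\mathbf x}e_{\mathbf x}^2\le N^{-2j}$, and the triangle inequality yields
$$\sqrt{s_j}\le\frac{\sqrt j}4\sqrt{s_{j-1}}+8^{-j}.$$
Starting from $s_0=1$, induction gives $s_j\le4^{-j}j!$. Thus $E\exp\langle v,v'\rangle\le\sum_j4^{-j}=4/3$.

*Step 2: otherwise, a small collection of pairs suffices.* Suppose there is no spread distribution. We construct a collection $\mathcal H$ of pairs with three properties:

- every $v\in V_h$ has a heavy pair in $\mathcal H$;
- every pair in $\mathcal H$ has $j\le|A|$;
- at most $N^{8j}$ pairs in $\mathcal H$ have second entry $j$.

If $V_h$ is empty, take $\mathcal H=\emptyset$. Otherwise, only finitely many pairs are heavy for some member of $V_h$. Apply the minimax theorem to the payoff $N^{5j}1\{(A,j)\text{ is heavy for }v\}$. It gives a distribution $\nu$ on pairs such that
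$$\sum_{(A,j)\text{ heavy for }v}N^{5j}\nu(A,j)\ge1\qquad\text{for all }v\in V_h.$$

Keep each pair independently with probability $\min\{1,N^{5j+2}\nu(A,j)\}$. The probability that some $v\in V_h$ has no kept heavy pair is at most $|V_h|e^{-N^2}<1/2$. By Markov's inequality, $\sum_{\rm kept}N^{-5j}\le2N^2$ with probability at least $1/2$. Fix an outcome that covers $V_h$ and satisfies this bound. Replace each kept pair having $j>|A|$ by $(A,|A|)$, which preserves heaviness. There are now at most $2N^{5j+2}+p^j\le N^{8j}$ pairs with second entry $j$.

*Step 3: greedy covering.* Take any $v\in V$. If $\|v\|_1>h$, round the entries of $hv/\|v\|_1$ down to multiples of $1/(2p)$. By solidity and $h\ge1$, the result lies in $V_h$. Hence some $(A,j)\in\mathcal H$ satisfies
$$\frac{v(A)}{\|v\|_1}\ge\frac{\delta\sqrt{|A|j}}h.$$
Set the entries in $A$ to zero, and repeat until the remaining mass is at most $h$.

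Each step multiplies the mass by at most $\exp(-\delta\sqrt{|A|j}/h)$, and each step has $\delta\sqrt{|A|j}\le h$. The mass starts at most at $N$, and it exceeds one before the last step. The chosen pairs therefore satisfy
$$\sum_i\sqrt{|A_i|j_i}\le\Gamma:=\frac{h(\ell+1)}\delta\le C\ell^{3/2}h.$$

*Step 4: forming layers.* Assign a chosen pair to class $t\ge0$ if $4^t\le|A|/j<4^{t+1}$. Only the classes with $4^t\le p$ and $2^t\le\Gamma$ can occur, and there are at most $C\ell$ of them. Within class $t$,
$$\sum_ij_i\le2^{-t}\Gamma,\qquad\sum_i|A_i|\le2^{t+1}\Gamma.$$
Let the layer for class $t$ consist of all unions arising from sequences in $\mathcal H$ that satisfy these two inequalities, including the empty sequence. At most $(2N^8)^x$ sequences have $\sum_ij_i=x$. The logarithm of the size of this layer is thus at most $9\ell2^{-t}\Gamma$.

Place the layer $\{\{1\}\}$ first, followed by these layers in decreasing order of $t$. At class $t$, the cumulative quantity $L$ is at most $19\ell2^{-t}\Gamma$. This class therefore contributes at most $\sqrt{38\ell}\,\Gamma$ to $g$, and $g\le C\ell^3h$. For $\beta\in\Theta$, apply Step 3 to $v=(\sqrt n|\beta_j|)_{j\ge2}$. This gives a model with $\|\beta_{A^c}\|_1\le h/\sqrt n$. Thus $\sqrt n\,w_n\le C\ell^3h$, which completes the proof of (a).

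*Part* (b). Applying the Cauchy–Schwarz inequality to the exponential series gives
$$Ee^{\langle u,v\rangle}=\sum_j\frac{\langle u^{\otimes j},Ev^{\otimes j}\rangle}{j!}\le\sqrt6\,e^{\|u\|^2/2}.$$
Take $u$ proportional to the indicator of $A$. The usual exponential bound for a maximum gives $E\max_{A\in\mathcal A_t}v(A)\le\sqrt{2d_tL_t}$. For an optimal scheme, it follows that
$$E\|v\|_1\le\sqrt2\,g+\sqrt n\sup_{\beta}\min_{\mathbf A}\|\beta_{A^c}\|_1\le\sqrt{2n}\,w_n.\qquad∎$$

### S5. Proofs of Theorem 4, Corollary 1 and Remark 1

Suppose two finite mixtures are within total variation distance $1/2$, and their values of $F$ are separated by $2x$. Then $x$ is a lower bound. We also use $\mathrm{TV}\le\sqrt{\chi^2}/2$.

With $\Sigma=I_p$ and $\sigma=1$, comparing $\beta=0$ with $\beta=((2\sqrt n)^{-1},0,\dots,0)$ gives the lower bound $cn^{-1/2}$. This proves (a) and (b) when $h_0:=\sqrt n\,w_n/(C_0\ell^3)<1$. For those two parts, we may thus assume $h_0\ge1$.

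*Part* (a). Take $v$ from Theorem 3(a) with $h=\min(h_0,\sqrt{nk})$. Generate a row of the design as
$$X_j=(2k)^{-1/2}X_1+\xi_j,\qquad j\ge2,$$
where $X_1,\xi_2,\dots,\xi_p$ are independent standard normal variables. If $b$ has at most $2k$ nonzero entries, then $b^T\Sigma b=(b_1+x)^2+\|b_{-1}\|^2$ with $|x|\le\|b_{-1}\|$. This lies between $\|b\|^2/3$ and $3\|b\|^2$.

Under the null, take $\beta=0$ and $\sigma=1$. Under the alternative, take
$$\beta_{-1}=\frac v{\sqrt{2n}},\qquad\beta_1=-\frac{\|v\|_1}{2\sqrt{nk}},\qquad\sigma^2=1-\|\beta_{-1}\|^2.$$
These parameters are admissible, and the response is $\xi^T\beta_{-1}+\varepsilon$. Under both hypotheses, $X_1$ is independent of $(\xi,Y)$. The covariance of $(\xi,Y)$ is the identity under the null. Under the alternative, it is the identity plus a matrix $K$ whose off-diagonal blocks are $\beta_{-1}$ and $\beta_{-1}^T$ and whose diagonal blocks vanish.

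For two alternatives, the null expectation of the product of the one-observation likelihood ratios is $\det(I_p-KK')^{-1/2}=(1-\langle\beta_{-1},\beta'_{-1}\rangle)^{-1}$. The inner product lies in $[0,1/2]$, so
$$1+\chi^2=E(1-\langle\beta_{-1},\beta'_{-1}\rangle)^{-n}\le Ee^{\langle v,v'\rangle}\le4/3.$$
Since $|\beta_1|\ge h/(4\sqrt{nk})$, part (a) follows.

*Part* (b). Take $v$ with $h=\min(h_0,n)$. Put $\eta_j=\pm\sqrt{v_j/(40n)}$ with independent fair signs. For one observation, let $X_1$, $Y$ and the entries of $\xi$ be independent standard normal variables, and set
$$X_{-1}=\eta(X_1+Y)+\xi.$$
Conditioning $Y$ on $X$ gives a Gaussian linear model with
$$\beta_1=-\frac{\|\eta\|^2}{1+\|\eta\|^2},\qquad\beta_{-1}=\frac\eta{1+\|\eta\|^2},\qquad\sigma^2=\frac1{1+\|\eta\|^2}.$$
Here $\|\eta\|^2\le1/40$, and $\eta$ has the same support as $v$, so $\beta\in\Theta$. Moreover,
$$b^T\Sigma b=(b_1+\eta^Tb_{-1})^2+(\eta^Tb_{-1})^2+\|b_{-1}\|^2\in[\|b\|^2/2,\,2\|b\|^2].$$
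Thus the distribution belongs to $\mathcal P_\infty$.

Compare the mixture with $\eta=0$, conditionally on all pairs $(X_{i1},Y_i)$, whose law does not depend on $\eta$. Put $W=\sum_i(X_{i1}+Y_i)^2$. With probability at least $19/20$, we have $W\le40n$. On this event, the conditional divergence satisfies
$$1+\chi^2=Ee^{W\langle\eta,\eta'\rangle}\le E\prod_j\cosh\sqrt{v_jv'_j}\le Ee^{\langle v,v'\rangle/2}\le4/3.$$
The total variation distance is therefore below $1/2$. Since $|\beta_1|\ge ch/n$, part (b) follows.

*Part* (c). We use a sum of bumps, following Nemirovski (2000). Let $\Sigma=I_p$, $\sigma=1$, $\rho=r_n/2$ and $M=M(\rho)$. Then $M\ge2$ and $\log M\ge n\rho^2$. Shrink a corresponding configuration by the factor $1/100$, obtaining points $b_1,\dots,b_M$ with sample laws $P_1,\dots,P_M$. With $a=0.0032$,
$$\chi^2(P_i,P_1)=(1-2\|b_i-b_1\|^2)^{-n/2}-1\le M^a-1\le aM.$$

Let $M'=\lfloor M/2\rfloor\ge M/3$. For independent fair signs $\epsilon_i$, orthogonality gives
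$$E\Big\|\frac1{M'}\sum_{i\le M'}\epsilon_i\frac{d(P_{2i-1}-P_{2i})}{dP_1}\Big\|_{L^2(P_1)}^2\le\frac{4aM}{M'}<1.$$
Hence the first $2M'$ points can be split into two halves whose uniform mixtures are within total variation distance $1/2$. Give the halves labels $z_i=1$ and $z_i=-1$.

Fix a smooth function $\psi$ with $\psi(0)=1$ that vanishes on $[1/5,\infty)$, and set
$$F(b)=c\rho^m\sum_{i\le2M'}z_i\,\psi\big(10^4\|b-b_i\|^2/\rho^2\big).$$
The summands have disjoint supports. Since $\rho\le3/2$, Condition A.3 holds for a small $c$ depending only on $m$. Because $F(b_i)=cz_i\rho^m$, part (c) follows. ∎

*Proof of Corollary* 1. For $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)). Take a union bound over the sets of at most $2k$ columns. For small $c_0$, the full sample and all $m+2$ blocks satisfy Condition A.2 with $\kappa=12$, with probability tending to one uniformly over $\mathcal P_k$. By Lemma 2, passing to blocks changes $w_n$ and $r_n$ only by constants. Theorems 1 and 2 and Remark 2 give (a). Theorem 4 gives (b) and (c). ∎

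*Proof of Remark* 1. Apply (2.4) with $\widehat\theta(\mathbf B)=\sum_{j\in B}y_j$. Split the noise over the sets $B_t\setminus\bigcup_{i<t}B_i$. The argument of Section S2 bounds the mean absolute error by $Cw_n$. For the lower bound, compare zero with $\beta=(0,v/\sqrt n)$, taking $h=h_0$. Here $1+\chi^2=Ee^{\langle v,v'\rangle}\le4/3$ and $\sum_j\beta_j\ge h_0/(2\sqrt n)$. If $h_0<1$, vary the first coordinate instead. ∎

### S6. Proofs of Theorems 5 and 6

Take $s$ disjoint batches of $s$ indices from $\{1,\dots,P\}$. Form $S$ by choosing one index uniformly from each batch. The overlap $Z=|S\cap S'|$ is binomial with parameters $(s,1/s)$, so $Ee^Z\le e^{e-1}<6$.

For Theorem 5, let $v$ equal $s^{-(q-1)/2}$ on the $q$-element subsets of $S$, and zero elsewhere. Then $\|v\|^2\le s\le n$, so $v\in V$. Also, $\langle v,v'\rangle=s^{1-q}\binom Zq\le Z$ and $\|v\|_1\ge cs^{(q+1)/2}$. Theorem 3(b) gives the lower bound on $w_n$. The upper bound is (3.1), with support size $D\asymp s^q$ and $\log|\mathcal S|\le s\log p$. Volume comparisons give $M(\rho)\le|\mathcal S|9^{D+1}$ for all $\rho$, and $M(\rho)\ge2^D$ for $\rho\le1/2$. These imply the bounds on $r_n$.

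For Theorem 6, let $K=\lfloor n^{1/(2\alpha)}\rfloor$. Put $v_{ji}=K^{-1/2}$ for $j\in S$ and $i\le K$, and zero otherwise. Then $v\in V$, $\langle v,v'\rangle=Z$ and $\|v\|_1=s\sqrt K$. Theorem 3(b) gives the lower bound. For the upper bound, take $K=\lceil\{n/\log(ep)\}^{1/(2\alpha)}\rceil$. Use the layer $\{\{1\}\}$, followed by the layer whose sets consist of the first $K$ entries of any $s$ rows. Then $g\le Cs\sqrt{K\log(ep)}$, and the Cauchy–Schwarz inequality bounds the omitted $\ell_1$-mass by $CsK^{1/2-\alpha}$. Substituting into (2.1) completes the proof. ∎
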